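# A Short Proof of Convergence for Elitist Metaheuristics in Multiobjective Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Villalobos-Arias, Coello Coello and Hernández-Lerma proved that a multiobjective evolutionary algorithm on bit strings converges if it uses uniform mutation and elitism. We prove this in a few lines, without Markov chain theory and with an explicit geometric bound, when elite members are replaced only by points at least as good and are never left dominated by the population. The same proof applies to their artificial immune system, provided that nondominated mutants reach the elitism operation. A second short argument covers evolutionary algorithms that reselect the elite set, under the original size restrictions. We also give self-contained proofs of their results on simulated annealing and on evolution without elitism.

## 1 Introduction

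A problem with several objectives usually has many optimal trade-offs, which form its Pareto optimal set. A basic question about a metaheuristic is whether its output ends up in this set. For finite search spaces, Villalobos-Arias, Coello Coello and Hernández-Lerma [13] answered it for simulated annealing (SA), a general evolutionary algorithm (EA) and an artificial immune system (MISA). Their central result is that the last two converge when an elite set is kept. The proof shows that states with a nonoptimal elite member are inessential, and then uses the decay of the corresponding block of the transition matrix. For MISA it requires a path constructed in nine steps.

The shortest earlier arguments that we know are those of Rudolph [9] and Rudolph and Agapie [10]. They run forward in time: a nonoptimal member is improved after an almost surely finite wait, and only finitely many improvements are possible. Proofs for other archiving rules first show that the archive stabilizes, using a potential function, and then examine the stable archives [6, 8].

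We argue backward. Suppose that elite members are replaced only by points at least as good, and are never left dominated by the population. A point that dominates an elite member now also dominated all of that member's predecessors. *So this point has never been in the population.* Under uniform mutation that is exponentially unlikely, and a union bound ends the proof. There are no states to classify, no path to construct, no improvements to count and no stabilization to prove.

The ingredients are known. Our first condition on elitism is a form of Hanne's efficiency preservation [4]. Archives that no earlier point dominates are said to have the Pareto-subset property (see [8, Property 1], and [5] for the general theory). Laumanns et al. [7] deduce convergence of their ε-archives from an invariant concerning all points generated. Our contribution is to observe that the fixed-size elite set of [13] has such an invariant when it is updated by replacement, and that this alone gives both convergence theorems.

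Sections 2 and 3 describe the problem and the algorithms. Section 4 contains one fact on Markov chains, used only for the algorithms without elitism. Section 5 gives the results, with the theorems numbered as in [13], and Section 6 concludes. The new proof consists of Lemma 2 and the short deductions of Theorems 3(a) and 4.

## 2 The Multiobjective Optimization Problem

We wish to minimize $F=(f_1,\dots,f_d):X\to\mathbb R^d$ on a finite nonempty set $X$. For vectors, $u\preceq v$ means $u_s\le v_s$ for every $s$, and $u\prec v$ means that in addition $u\ne v$. A point $y$ *dominates* $x$ if $F(y)\prec F(x)$.

**Definition 1:** The *Pareto optimal set* $\mathcal P^*$ consists of the points that no point of $X$ dominates.

Given weights $\lambda_1,\dots,\lambda_d>0$, put $\Phi=\sum_s\lambda_sf_s$, and let $\Sigma_{opt}$ be the set of minimizers of $\Phi$.

**Proposition 1:** $\Sigma_{opt}\subset\mathcal P^*$, and every $x\notin\mathcal P^*$ is dominated by a point of $\mathcal P^*$.

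*Proof.* If $y$ dominates $x$, then $\Phi(y)<\Phi(x)$. This gives the inclusion. For $x\notin\mathcal P^*$, choose $y$ with least $\Phi$ among the points dominating $x$. A point dominating $y$ would dominate $x$ and have smaller $\Phi$, so $y\in\mathcal P^*$. ■

## 3 Algorithms

### 3.1 Evolutionary Algorithms

Here $X=\{0,1\}^l$, and the state $X_k\in S=X^n$ is a population of $n$ strings. The transition matrix is $P=LM$. The stochastic matrix $L$ is arbitrary and accounts for selection, crossover and similar operations. The matrix $M$ is *uniform mutation*: all bits are flipped independently with probability $p\in(0,1/2)$.

A string at Hamming distance $h$ from $y$ mutates into $y$ with probability

$$p^h(1-p)^{l-h}\ge p^l. \tag{1}$$

Consequently $M_{ij}\ge p^{nl}$, and

$$P_{ij}=\sum_{t\in S}L_{it}M_{tj}\ge p^{nl}\qquad\text{for all } i,j\in S. \tag{2}$$

### 3.2 The Simulated Annealing Algorithm

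Here $S=X$. Each state has $\Theta$ neighbors other than itself, and the neighbor relation is symmetric. Let $G_{ij}=1/\Theta$ if $i$ and $j$ are neighbors, and $G_{ij}=0$ otherwise. At temperature $c>0$,

$$P_{ij}(c)=G_{ij}A_{ij}(c)\quad(j\ne i),\qquad P_{ii}(c)=\sum_jG_{ij}\bigl(1-A_{ij}(c)\bigr).$$

With $a^+=\max\{a,0\}$, the acceptance probability is either Serafini's [11],

$$A_{ij}(c)=\exp\Bigl(-\frac1c\sum_s\bigl(f_s(j)-f_s(i)\bigr)^+\Bigr), \tag{3}$$

or that of Ulungu et al. [12],

$$A_{ij}(c)=\exp\Bigl(-\frac1c\bigl(\Phi(j)-\Phi(i)\bigr)^+\Bigr). \tag{4}$$

When (3) is used, we take all $\lambda_s=1$.

### 3.3 Artificial Immune System

MISA [2], as modeled in [13], divides a population of strings in $X=\{0,1\}^l$ into a primary set and a secondary set of size $n_2\ge1$. The primary strings are cloned, and a fixed number of bits is changed in each clone. The secondary strings undergo uniform mutation. The resulting pool is then reordered, with its nondominated strings placed first.

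Apart from the mutation of the secondary set, we use only the following property.

**(M)** The nondominated strings of the pool are presented to the elitism operation.

This is how the algorithm acts in steps 3, 4, 7 and 8 of the proof of [13, Lemma 5].

### 3.4 Using Elitism

Let $E_0$ be the initial elite set. At step $k\ge1$, the elitism operation inspects a set $Y_k$ of strings and turns $E_{k-1}$ into $E_k$. For the EA, $Y_k$ is the set of entries of $X_k$.

The operation is described in words in [13], so we need to make it precise. We say that it acts *by replacement* if, for every $k\ge1$:

**(E1)** For each $a\in E_k$ there is $b\in E_{k-1}$ with $F(a)\preceq F(b)$.

**(E2)** No member of $Y_k$ dominates a member of $E_k$.

Condition (E2) follows from the requirement in [13, Section 3.4] that the updated elite members be nondominated in the state. Condition (E1) describes how the operation is applied in the proofs of that paper, where an elite member either stays or gives way to a point dominating it. For example, both conditions hold if each elite member dominated by some string of $Y_k$ is replaced by one such string that is nondominated in $Y_k$.

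The description in [13] can also be read as letting the elite set be chosen afresh, so that (E1) may fail. We say that the operation acts *by reselection* if $|E_k|\le r$ for all $k\ge0$, where $r\le\min\{n,|\mathcal P^*|\}$ as in [13], and:

**(R1)** If $E_{k-1}\subset\mathcal P^*$, then $E_k\subset\mathcal P^*$. This is equation (12) of [13].

**(R2)** If a member of $Y_k$ dominates a member of $E_{k-1}$, and $E_{k-1}\cup Y_k$ has at least $r$ nondominated elements, then $E_k$ is chosen among those elements.

## 4 Markov Chain Theory

**Definition 2:** An algorithm *converges* if the probability that all entries of $X_k$ lie in $\mathcal P^*$ tends to 1. With elitism, the requirement is $\mathbb P(E_k\subset\mathcal P^*)\to1$.

For probability vectors on $S$, write $\|\mu-\nu\|=\frac12\sum_j|\mu_j-\nu_j|$. This distance is at most 1, bounds $|\mu(B)-\nu(B)|$ for every $B\subset S$, and does not increase when both vectors are multiplied by a stochastic matrix. The next lemma is Doeblin's classical bound (see [3]), with its standard proof.

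**Lemma 1:** Let $P$ be a finite stochastic matrix with $P_{ij}\ge\varepsilon u_j$ for all $i,j$, where $u$ is a probability vector and $0<\varepsilon<1$. Then $P$ has a stationary distribution $\pi\ge\varepsilon u$, and $\|\mu P^k-\pi\|\le(1-\varepsilon)^k$ for every probability vector $\mu$.

*Proof.* Define a stochastic matrix $R$ by $P_{ij}=\varepsilon u_j+(1-\varepsilon)R_{ij}$, so that $\mu P=\varepsilon u+(1-\varepsilon)\mu R$. The probability vector $\pi=\varepsilon\sum_{t\ge0}(1-\varepsilon)^tuR^t$ satisfies $\pi=\varepsilon u+(1-\varepsilon)\pi R=\pi P$. Subtracting and iterating gives $\mu P^k-\pi=(1-\varepsilon)^k(\mu R^k-\pi R^k)$. ■

## 5 Main Results

### 5.1 Convergence of Simulated Annealing

As in [13], we use the detailed balance method of [1].

**Theorem 1:** Suppose that $G$ is irreducible and that the acceptance rule is (3) or (4).

(a) The probability vector $q(c)$ with $q_i(c)$ proportional to $e^{-\Phi(i)/c}$ is stationary for $P(c)$.

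(b) As $c\searrow0$, $q(c)$ tends to the uniform distribution on $\Sigma_{opt}$.

(c) For every initial distribution, $\lim_{c\searrow0}\lim_{k\to\infty}\mathbb P(X_k\in\mathcal P^*)=1$. Moreover, there is a cooling schedule, depending on the problem, under which SA converges.

The iterated limit in (c) is the sense in which convergence is proved in [13].

*Proof of Theorem 1.*

(a) Since $a+(b-a)^+=\max\{a,b\}$, the product $e^{-\Phi(i)/c}A_{ij}(c)$ equals

$$\exp\Bigl(-\frac1c\sum_s\max\{f_s(i),f_s(j)\}\Bigr)\quad\text{or}\quad\exp\Bigl(-\frac1c\max\{\Phi(i),\Phi(j)\}\Bigr),$$

according as (3) or (4) is used. Both expressions are symmetric in $i$ and $j$, and so is $G$. Hence $q_iP_{ij}=q_jP_{ji}$, and summing over $i$ gives $qP=q$.

(b) The number $q_i(c)$ is proportional to $e^{-(\Phi(i)-\min\Phi)/c}$, which equals 1 on $\Sigma_{opt}$ and tends to 0 elsewhere.

(c) If $\Phi$ is constant, then $X=\Sigma_{opt}=\mathcal P^*$ and there is nothing to prove. Otherwise, irreducibility gives neighbors $i,j$ with $\Phi(j)>\Phi(i)$. Then $A_{ij}(c)<1$, so $P_{ii}(c)>0$.

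From any state, the chain can reach $i$ in fewer than $m=|X|$ steps and wait there. Thus column $i$ of $P(c)^m$ is positive. Apply Lemma 1 to $P(c)^m$, with $u$ concentrated at $i$. Taking $\mu=q(c)$ shows that $\pi=q(c)$. Therefore, for some $\varepsilon>0$ depending on $c$,

$$\|\mu P(c)^k-q(c)\|\le(1-\varepsilon)^{\lfloor k/m\rfloor}\qquad\text{for all }\mu. \tag{5}$$

The iterated limit now follows from (b) and Proposition 1.

For the schedule, hold the temperature at $1/t$ during stage $t$, long enough for the bound in (5) to fall below $1/t$. Throughout stage $t+1$, the distribution of the chain is within $1/t+\|q(1/t)-q(1/(t+1))\|$ of $q(1/(t+1))$. By (b), it tends to the uniform distribution on $\Sigma_{opt}$. ■

### 5.2 Convergence of Evolutionary Algorithms

We begin with the algorithm without elitism.

**Theorem 2:** The transition matrix of the EA has a stationary distribution $\pi$ with positive entries, and

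$$|P^k_{ij}-\pi_j|\le\bigl(1-(2p)^{nl}\bigr)^k\qquad\text{for all } i,j\in S,\ k\ge1.$$

The corresponding bound in [13] has exponent $k-1$.

**Corollary 1:** If $\mathcal P^*\ne X$, the EA without elitism does not converge.

For an algorithm with elitism, put

$$\beta_k=\mathbb P(E_j\not\subset\mathcal P^*\text{ for some } j\ge k).$$

If $\beta_k\to0$, the algorithm converges. Indeed, almost surely its elite set lies in $\mathcal P^*$ from some step onward.

**Theorem 3:** The EA with either form of elitism converges from every initial state. For $k\ge1$:

(a) if elitism acts by replacement, then $\beta_k\le|\mathcal P^*|\,(1-p^l)^{nk}$, whatever the size of the elite set;

(b) if elitism acts by reselection, then $\beta_k\le(1-p^{nl})^k$.

Part (a) and Theorem 4 below both come from the following lemma.

**Lemma 2:** Assume (E1) and (E2), and let $\rho<1$. Suppose that $\mathbb P(y\notin Y_k\mid Y_1,\dots,Y_{k-1})\le\rho$ for all $y\in\mathcal P^*$ and $k\ge1$. Then $\beta_k\le|\mathcal P^*|\rho^k$ for all $k\ge1$.

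*Proof.* Suppose that $E_j\not\subset\mathcal P^*$ for some $j\ge k$. By Proposition 1, some $y\in\mathcal P^*$ dominates a member of $E_j$. By (E1) and transitivity, $y$ dominates a member of each of $E_{j-1},\dots,E_1$. By (E2), $y$ belongs to none of $Y_1,\dots,Y_k$. For a fixed $y$, this last event has probability at most $\rho^k$. Sum over $y\in\mathcal P^*$. ■

#### Proofs

*Proof of Theorem 2.* By (2), Lemma 1 applies with $u$ uniform on the $2^{nl}$ states and $\varepsilon=(2p)^{nl}$. ■

*Proof of Corollary 1.* Fix $x\notin\mathcal P^*$. By (1), for every $k\ge1$ the first entry of $X_k$ equals $x$ with probability at least $p^l$. ■

*Proof of Theorem 3.*

(a) Condition on everything that precedes the mutation at step $k$. The $n$ strings mutate independently, and by (1) each becomes a given $y$ with probability at least $p^l$. So Lemma 2 applies with $\rho=(1-p^l)^n$. ■

(b) Here we use the one-step idea of [13], without the classification of states. Suppose that $E_{k-1}\not\subset\mathcal P^*$. Choose a Pareto optimal point dominating each nonoptimal member of $E_{k-1}$, and extend these choices to a set $Z\subset\mathcal P^*$ of exactly $r$ points.

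Since $r\le n$, the argument for (2) shows that $Y_k=Z$ with conditional probability at least $p^{nl}$. In that case the nondominated elements of $E_{k-1}\cup Y_k$ include $Z$ and are all Pareto optimal, so $E_k\subset\mathcal P^*$ by (R2). By (R1), $\beta_k=\mathbb P(E_k\not\subset\mathcal P^*)$, and hence $\beta_k\le(1-p^{nl})\beta_{k-1}$. ■

In part (a), even Proposition 1 can be avoided. Let $y$ in Lemma 2 be any dominating point and sum over all of $X$, which replaces $|\mathcal P^*|$ by $2^l$. The proof then uses only (1), transitivity and a union bound.

The bound in (a) is attained. Let $\mathcal P^*=\{y\}$ with $y\notin E_0$, use the example rule of Section 3.4, and let $L$ turn every string into the bitwise complement of $y$. The elite set becomes optimal exactly when $y$ first appears, so $\beta_k=(1-p^l)^{nk}$.

### 5.3 Convergence of an Artificial Immune System Algorithm

Lemma 2 places no condition on the other members of $Y_k$, so the clones need no analysis. We take elitism to act by replacement, as it does in steps 5 and 8 of the proof of [13, Lemma 5]. We make no claim about MISA with reselection.

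**Theorem 4:** Under (M), MISA with elitism by replacement converges from every initial state, and

$$\beta_k\le|\mathcal P^*|\,(1-p^l)^{n_2k}\qquad\text{for all }k\ge1.$$

*Proof.* Fix $y\in\mathcal P^*$ and condition on everything that precedes the mutation at step $k$. By (1), the probability that no secondary string becomes $y$ is at most $(1-p^l)^{n_2}$. If one does, it is nondominated in the pool, so $y\in Y_k$ by (M). Apply Lemma 2. ■

Condition (M) can be relaxed. Suppose that the pool is truncated at random, and that each nondominated string reaches $Y_k$ with conditional probability at least $\theta>0$. Then the same proof applies with $\rho=1-\theta\bigl(1-(1-p^l)^{n_2}\bigr)<1$.

## 6 Conclusions and Future Work

When elitism acts by replacement, a point that has once been inspected never again dominates an elite member. This fact and a union bound prove convergence of the EA and, under (M), of MISA, with explicit rates and no restriction on the size of the elite set. The argument does not use the Markov property, so the operations preceding mutation may depend on time and on the whole history of the run.

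As in [13], convergence means that the elite members become Pareto optimal. It says nothing about how well they cover the Pareto front. Archives designed for coverage, such as that of [6], accept points incomparable with their members and so need not satisfy (E1). It would be of interest to know which of them admit a similarly short backward argument.

## References

1. E. H. Aarts and J. H. Korst. *Simulated Annealing and Boltzmann Machines*. Wiley, 1989.
2. N. Cruz Cortés and C. A. Coello Coello. Multiobjective optimization using ideas from the clonal selection principle. In *GECCO 2003*, LNCS 2723, pages 158–170. Springer, 2003.
3. J. L. Doob. *Stochastic Processes*. Wiley, 1953.
4. T. Hanne. On the convergence of multiobjective evolutionary algorithms. *European Journal of Operational Research*, 117(3):553–564, 1999.
5. J. D. Knowles and D. W. Corne. Bounded Pareto archiving: Theory and practice. In *Metaheuristics for Multiobjective Optimisation*, LNEMS 535, pages 39–64. Springer, 2004.
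6. M. Laumanns. Stochastic convergence of random search to fixed size Pareto set approximations. arXiv:0711.2949, 2007.
7. M. Laumanns, L. Thiele, K. Deb, and E. Zitzler. Combining convergence and diversity in evolutionary multiobjective optimization. *Evolutionary Computation*, 10(3):263–282, 2002.
8. M. Li, M. López-Ibáñez, and X. Yao. Multi-objective archiving. arXiv:2303.09685, 2023.
9. G. Rudolph. Evolutionary search for minimal elements in partially ordered finite sets. In *Evolutionary Programming VII*, pages 345–353. Springer, 1998.
10. G. Rudolph and A. Agapie. Convergence properties of some multi-objective evolutionary algorithms. In *CEC 2000*, volume 2, pages 1010–1016. IEEE Press, 2000.
11. P. Serafini. Simulated annealing for multiple objective optimization problems. In *Proceedings of the Tenth International Conference on Multiple Criteria Decision Making*, volume 1, pages 283–292. Springer, 1994.
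12. E. L. Ulungu, J. Teghem, Ph. Fortemps, and D. Tuyttens. MOSA method: A tool for solving multiobjective combinatorial optimization problems. *Journal of Multi-Criteria Decision Analysis*, 8(4):221–236, 1999.
13. M. Villalobos-Arias, C. A. Coello Coello, and O. Hernández-Lerma. Asymptotic convergence of some metaheuristics used for multiobjective optimization. In *FOGA 2005*, LNCS 3469, pages 95–111. Springer, 2005.
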